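# Restless Bandits: The Index Policy in a Mixed Population

Claude

*Autonomous unpublished manuscript*

**Abstract**

Whittle bounded the average reward obtainable by operating $m$ out of $n$ restless projects. He conjectured that his index policy attains the bound asymptotically in any mixture of indexable projects, which is known to be false in general. For finite-state projects in discrete time we give a condition on the single project, *dynamic indexability*, under which the conjecture holds for every mixture, ties being broken in a fixed order. If the condition holds uniformly, and indices are bounded in range and in number of values per project, then the projects may all differ. The total loss is then $O(\sqrt n)$ for every $m$, and $O(1)$ on average over $m$. All two-state projects with positive transition probabilities qualify, as does the Ehrenfest project. Conversely, an indexable project with positive transition probabilities which violates the condition strictly can be mixed with one which satisfies it so that the conjecture fails.

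WHITTLE INDEX; ASYMPTOTIC OPTIMALITY; HETEROGENEOUS PROJECTS; FLUCTUATING SUBSIDY; INDEXABILITY

## 1. Introduction

In the restless bandit problem one has $n$ Markov projects, exactly $m$ of which must be operated at each instant. Whittle (1988) showed that if this requirement is imposed only on average then the projects decouple. The optimal reward rate $R(m)$ of the relaxed problem is an upper bound, and the Lagrange multiplier supplies an index. His Propositions 5 and 6 compare the rate $R_{\rm ind}(m)$ of the index policy with $R(m)$. His conjecture was that the two agree to within $o(n)$ in a population made up of finitely many indexable types.

Weber and Weiss (1990) found a counterexample. They also proved the conjecture for identical projects when the deterministic limit of the whole population has a globally attracting equilibrium, and in 1991 they verified this for three states in continuous time. Verloop (2016) extended the attractor theorem to several types. Gast, Gaujal and Yan (2023) obtained an exponential rate under uniform attraction and non-singularity, and exhibited three-state projects in discrete time for which attraction fails. Particular models with several types have been treated under recurrence assumptions by Ouyang, Eryilmaz and Shroff (2016) and Maatouk et al. (2021).

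Much later work avoids the attractor hypothesis by changing the policy; see Hong et al. (2023), (2024a), Yan (2024) and Goldsztajn and Avrachenkov (2024), and, for faster rates, Hong et al. (2024b), (2026). Projects which all differ have been treated in this way by Zhang, Hong and Wang (2025), whose policy loses $O(\sqrt n)$ under a mixing condition, and by Narasimha and Gast (2025).

The question remains of when the index policy itself can be trusted. Attraction is a property of a nonlinear system, to be examined afresh for each composition and each work rate. One would prefer a test which, like indexability, is applied to one project at a time.

For example, suppose that a clinic can telephone $m$ of its $n$ patients each week. Each patient is either following treatment or not, and has individual probabilities of lapse and return, with and without a call. Nothing could be simpler than the single project here, but there are as many types as patients. We know of no earlier theorem which justifies the index policy for all such populations.

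We shall give such a test. Proposition 1 bounds the loss, for finite $n$, in any population whose members pass it. Proposition 3 shows that, among projects with positive transition probabilities, only borderline cases could be added to the class without the conjecture failing for some mixture. Sections 4 and 5 apply the test.

## 2. Projects under a fluctuating subsidy

Project $i$ has a finite state space, with transition matrices $P_{i1},P_{i2}$ and rewards $g_{i1},g_{i2}$ in the active and passive phases. Under a subsidy $\nu$ for passivity its optimality equation is

$$\gamma_i(\nu)+f_i=\max[\,g_{i1}+P_{i1}f_i,\ \nu+g_{i2}+P_{i2}f_i\,].\tag{1}$$

We call the project *indexable*, with index $\nu_i(x)$, if for every $\nu$ equation (1) has a solution in which the first term attains the maximum wherever $\nu_i(x)\ge\nu$, and the second wherever $\nu_i(x)\le\nu$. Whittle's bound is

$$R(m)=\inf_\nu\Big[\sum_i\gamma_i(\nu)-\nu(n-m)\Big].\tag{2}$$

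We suppose that $0<m<n$. The *index policy* operates the $m$ projects of greatest current index, ties being broken by a fixed ordering of the projects. Its average reward $R_{\rm ind}(m)$ may depend on the initial state, and our assertions hold for every initial state. The optimal rate $R_{\rm opt}(m)$ lies between $R_{\rm ind}(m)$ and $R(m)$.

The *$\nu$-rule* operates a project exactly when its index exceeds $\nu$. Under the index policy a project is in effect subject to a $\nu$-rule with changing $\nu$. For a deterministic sequence $\sigma=(\sigma_0,\dots,\sigma_{T-1})$, let $P^\sigma_x$ therefore denote the law of the state at time $T$ when the project starts from $x$ and obeys the $\sigma_s$-rule at time $s$. Distances between laws are in total variation, with maximum value 1.

*Definition.* An indexable project is *dynamically indexable*, with constants $T\ge1$ and $\varepsilon>0$, if the following hold for all states $x,y$.

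(D1) If $\sigma$ is constant then $\|P^\sigma_x-P^\sigma_y\|\le\frac12$.

(D2) If $(a,b]$ contains an index value of the project, and $\sigma,\sigma'$ take values in $[a,b]$, then

$$P^\sigma_x(\text{index}>b)\ \le\ P^{\sigma'}_y(\text{index}>a)-\varepsilon.\tag{3}$$

Condition (D1) holds for large $T$ if each $\nu$-rule has a single recurrent class, which is aperiodic. Condition (D2) is the substantial one. It says that, however the subsidy has wandered within a range, the project is less likely to be active when the subsidy is at the top of the range than when it is at the bottom. Both conditions persist when $T$ is increased, by conditioning on the state $T$ steps before the end. Finitely many such projects thus have constants in common.

List the pairs $(i,v)$, where $v$ is an index value of project $i$, in increasing order of priority under the index policy. The position of a pair in this list is its *rank*. Let $v_1\le\dots\le v_N$ be the corresponding values, and let $\rho_i(x)$ be the rank of $(i,\nu_i(x))$.

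To use *cut-off* $k\in\{0,\dots,N\}$ is to operate those projects whose current rank exceeds $k$. For each project this is a $\nu$-rule. Let $A(k)$ be the equilibrium expected number of active projects under cut-off $k$. Then $A(0)=n$ and $A(N)=0$. Cut-offs $k-1$ and $k$ differ for one project only, so (3), averaged over equilibrium initial states, gives

$$\varepsilon\le A(k-1)-A(k)\le1.\tag{4}$$

Define $k^*=k^*(m)$ by $A(k^*)\le m<A(k^*-1)$.

**Proposition 1.** *Suppose that every project is dynamically indexable with constants $T,\varepsilon$, and has at most $d$ distinct index values. Then*

$$R(m)-R_{\rm ind}(m)\ \le\ C\sum_{k=1}^N|v_k-v_{k^*}|\,e^{-c(k-k^*)^2/n},\tag{5}$$

*where $C$ and $c$ are positive and depend only on $d,T,\varepsilon$.*

The proof occupies Section 3. The loss is thus governed by the spread of the index over about $\sqrt n$ ranks around the critical one. Write $\Lambda=v_N-v_1$.

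**Proposition 2.** *Under the hypotheses of Proposition 1, and with $C$ depending only on $d,T,\varepsilon$,*

$$R(m)-R_{\rm ind}(m)\le C\Lambda\sqrt n,\qquad \frac1n\sum_{m=1}^{n-1}[R(m)-R_{\rm ind}(m)]\le C\Lambda.\tag{6}$$

*In particular, Whittle's conjecture holds for any finite set of dynamically indexable types, in any limiting proportions $\pi_j$ and for any $\alpha=\lim m/n$ in $(0,1)$. For all but finitely many $\alpha$ the loss in such a population is exponentially small in $n$.*

*Proof.* The first bound is immediate from (5). By (4), different $m$ have different $k^*$. Also $\sum_k|v_{k+r}-v_k|\le|r|\Lambda$. The sum of the losses is therefore at most $C\Lambda\sum_{r\in\mathbb Z}|r|e^{-cr^2/n}$, which is $O(\Lambda n)$.

For a fixed composition $R(m)/n$ converges, by Whittle's Proposition 6, and $R_{\rm ind}(m)/n$ has the same limit by (6). Let $\bar a(\nu)$ be the $\pi$-average of the equilibrium activities of the types under the $\nu$-rule. It takes finitely many values. If $\alpha$ is none of these then $\bar a(v)<\alpha<\bar a(v-)$ for some index value $v$. By (4), $v_k=v$ for all $k$ within a fixed positive multiple of $n$ from $k^*$, once $n$ is large. The right side of (5) is then exponentially small. ∎

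Neither order in (6) can be improved, by any policy. Let $n$ be even, and let each state be redrawn uniformly from $\{0,1\}$ at every step, with reward $x$ if active and 0 if passive. Then $R(m)=\min(m,n/2)$ and $R_{\rm opt}(m)=E\min(m,B)$, where $B$ is binomial $(n,\frac12)$. The difference is of order $\sqrt n$ at $m=n/2$, and its sum over $m$ is $\frac12{\rm var}\,B=n/8$.

Now consider an indexable project all of whose transition probabilities are positive, so that (D1) holds for large $T$. Let $\varepsilon_T$ be the greatest real $\varepsilon$ for which (D2) holds. It is nondecreasing in $T$, and we call its limit the *margin* of the project. The project is dynamically indexable exactly when its margin is positive.

**Proposition 3.** *Let $X$ be an indexable project with positive transition probabilities and negative margin. There are a dynamically indexable project $Y$ and a constant $c>0$ such that, for a population of $n/4$ copies of $X$ and $3n/4$ copies of $Y$,*

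$$R(n/2)-R_{\rm ind}(n/2)\ge cn$$

*for all large $n$ divisible by 8.*

The construction is given in the Appendix. We leave the case of zero margin undecided.

Proposition 3 concerns mixtures, and $X$ may behave well on its own. For example, take states $1,2,3$, active reward $x-2$ and passive reward 0. Let the next state have law $(0.8,0.1,0.1)$ from state 1, or from state 2 when passive, and law $(0.1,0.1,0.8)$ otherwise. Equation (1) gives $f(3)-f(1)=\frac{10}3[\max(1,\nu)-\max(-1,\nu)]$, and the indices are $-1,\ 0.7,\ 1$.

Take $a=0$, $b=0.8$, $\sigma\equiv a$ and $\sigma'\equiv b$. The probabilities on the left and right of (3) tend to $17/30$ and $13/30$, so the margin is negative. Yet in the deterministic limit of a pure population the proportion $z$ in state 3 follows, after one step, the contraction $z\mapsto0.1+0.7\,{\rm median}(z,\alpha,z+0.1)$. The attractor condition thus holds for this type alone, at every work rate.

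## 3. Asymptotic optimality of the index policy

We assume the hypotheses of Proposition 1. In this section $C$ and $c$ denote positive constants depending only on $d,T,\varepsilon$.

If the cut-off has long been confined to an interval, then (3) says that the expected activities at the two ends cannot both be near $m$. One end can therefore be moved inwards. Squeezing between upper and lower bounds is a familiar device for difference equations (see Kulenović and Ladas (2002)). Here it must be carried down to the scale of the random fluctuations.

**Proposition 4.** *For every initial state, every $t\ge C\log n$ and every $w\ge0$, the action of the index policy at time $t$ is that of some cut-off $k$ with $|k-k^*|\le w$, except with probability at most $Ce^{-cw^2/n}$.*

*Proof.* Put $\theta=\varepsilon/(8d)$. By enlarging $C$ we may suppose that $w\ge\max(\sqrt n,2/\theta)$.

Let $n_t(k)$ be the number of projects whose rank at time $t$ exceeds $k$. It decreases from $n$ to 0 in steps of at most one. The index policy therefore acts as some cut-off in $[l,h]$ if and only if

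$$n_t(h)\le m\le n_t(l).\tag{7}$$

*The intervals.* We construct deterministic nested intervals $I_j=[l_j,h_j]$, of widths $w_j=h_j-l_j$, starting from $I_0=[0,N]$. Let $S_j$ be the set of projects which own a rank in $(l_j,h_j]$, so that $w_j/d\le|S_j|\le w_j$. A project $i\notin S_j$ follows the same rule under all cut-offs in $I_j$. Let $a_i$ be its equilibrium activity under that rule, and put

$$U_j=\sum_{i\in S_j}\max P\{\rho_i(x_i(T))>h_j\}+\sum_{i\notin S_j}a_i,$$

$$V_j=\sum_{i\in S_j}\min P\{\rho_i(x_i(T))>l_j\}+\sum_{i\notin S_j}a_i.$$

The extrema are over initial states and deterministic sequences of $T$ cut-offs in $I_j$. Constant sequences and equilibrium starts show that $U_j\ge A(h_j)$ and $V_j\le A(l_j)$. By (D2),

$$V_j-U_j\ge\varepsilon|S_j|\ge8\theta w_j.$$

If $U_j\le m-4\theta w_j$, we obtain $I_{j+1}$ by lowering the upper end by $\lfloor\theta w_j\rfloor$. Otherwise $V_j\ge m+4\theta w_j$, and we raise the lower end by that amount. We stop at the first $J$ with $w_J\le w$.

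By (4), the relation $A(h_j)\le m\le A(l_j)$ is preserved at each step, so every $I_j$ contains $k^*$. Moreover

$$\tfrac12w_j\le w_{j+1}\le(1-\tfrac12\theta)w_j\qquad(j<J).\tag{8}$$

Hence $t^*=2TJ$ is at most $C\log n$. Since the initial state is arbitrary, it is enough to prove the assertion at time $t^*$.

*An auxiliary process.* Generate all transitions from independent uniform variables, one for each project and time. Call the times $2Tj\le t<2T(j+1)$ *epoch $j$*. During epoch $j$ the auxiliary process uses a cut-off $k\in I_j$, chosen so that $n_t(k)=m$ if this is possible. Its state agrees with that under the index policy up to and including the first time at which (7) fails for the current interval. We may thus estimate the probability of such a failure in the auxiliary process, where the restriction to $I_j$ holds surely.

Suppose that the upper end was lowered in passing from $I_j$ to $I_{j+1}$. We claim that

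$$P\{n_t(h_{j+1})>m\}\le Ce^{-cw_j^2/n}\qquad\big(2T(j+1)\le t\le t^*\big).\tag{9}$$

Since $n_t(h_{j+1})\le n_t(h_j)+\theta w_j$, it suffices to bound the probability that $n_t(h_j)>U_j+3\theta w_j$.

*Projects in $S_j$.* Condition on the history up to time $t-T$. The next $T$ cut-offs form one of at most $(w_j+1)^T$ sequences in $I_j$. Run each of these sequences separately on the same uniform variables. For a fixed sequence the projects are independent. By the inequality of Hoeffding (1963) and a union bound, the contribution of $S_j$ to $n_t(h_j)$ exceeds the first sum in $U_j$ by more than $\theta w_j$ with probability at most

$$(w_j+1)^Te^{-2\theta^2w_j}.\tag{10}$$

*Projects outside $S_j$.* For such a project let $j_i$ be the least $j'$ with $i\notin S_{j'}$, so that $1\le j_i\le j$. From time $t_i=2Tj_i$ the project follows one fixed rule. Let $p_i$ be the maximum, over its state at $t_i$, of the probability that its rank at time $t$ exceeds $h_j$. By (D1),

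$$p_i\le a_i+4^{-(j+1-j_i)}.$$

A project with $j_i=j'$ owns one of the ranks removed in forming $I_{j'}$. By (8), there are at most $\theta w_{j'-1}\le2^{j+1-j'}\theta w_j$ such projects. Summing over $j'$ gives

$$\sum_{i\notin S_j}p_i\le\sum_{i\notin S_j}a_i+\theta w_j.\tag{11}$$

These projects need not be independent, but the usual exponential bound survives. For $t_i\le s\le t$ let $Z_i(s)$ be the probability, under the fixed rule and from $x_i(s)$, that the rank at time $t$ exceeds $h_j$. For $s<t_i$ let $Z_i(s)=p_i$. Given the history at time $s$, the variables $Z_i(s+1)$ are independent, with means at most $Z_i(s)$. For $z\ge0$ the product $\prod_i[1+(e^z-1)Z_i(s)]$ is therefore a supermartingale. Since the $Z_i(t)$ are indicators,

$$E\exp\Big(z\sum_iZ_i(t)\Big)\le\prod_i[1+(e^z-1)p_i]\le\exp\Big(z\sum_ip_i+nz^2/8\Big).$$

It follows that

$$P\Big\{\sum_iZ_i(t)>\sum_ip_i+\theta w_j\Big\}\le e^{-2\theta^2w_j^2/n}.\tag{12}$$

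Since $w_j\le dn$, estimates (10)–(12) prove (9). If instead the lower end was raised, the same argument, counting ranks not exceeding $l_j$, gives the same bound for $P\{n_t(l_{j+1})<m\}$.

*Conclusion.* Each end of $I_{j+1}$ is either an end of $I_0$, where (7) cannot fail, or was set in passing from $I_{j'}$ to $I_{j'+1}$ for some $j'\le j$. As $w_{j'}\ge w_j$, failure at a given time $t\le t^*$ of epoch $j+1$ has probability at most $2Ce^{-cw_j^2/n}$.

By (8), $w_{J-1-r}^2\ge w^2(1+r\theta)\ge w^2+r\theta n$. The probability of any failure up to time $t^*$ is thus at most

$$4TC\,e^{-cw^2/n}\sum_{r\ge0}e^{-cr\theta}.$$

In the absence of failure the index policy acts at $t^*$ as a cut-off in $I_J$, an interval of width at most $w$ containing $k^*$. ∎

*Proof of Proposition 1.* Put $\nu^*=v_{k^*}$, and let $G(k)$ be the total equilibrium reward under cut-off $k$. Averaging (1) over the equilibrium law gives

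$$\sum_i\gamma_i(\nu)-\nu(n-m)\ge G(k)+\nu\,(m-A(k)).$$

By indexability there is equality at $\nu=\nu^*$ for both $k=k^*$ and $k=k^*-1$. A convex combination of these two right sides is independent of $\nu$. Hence $\nu^*$ attains the infimum in (2).

Let $D_i(x,\nu)$ be the first term in the bracket of (1) minus the second. On a closed interval between consecutive index values of project $i$, and on each of the two outer half-lines, $f_i$ solves the Poisson equation of one fixed rule. By (D1) this determines $f_i$, up to a constant, as an affine function of $\nu$. The coefficient of $\nu$ solves the Poisson equation for the indicator of passivity, and so has oscillation at most $\sum_{s\ge0}2^{-\lfloor s/T\rfloor}=2T$. Thus $D_i(x,\cdot)$ has Lipschitz constant at most $1+2T$. It vanishes at $\nu_i(x)$, so

$$|D_i(x,\nu^*)|\le(1+2T)\,|\nu_i(x)-\nu^*|.\tag{13}$$

Call an action an *error* if it does not attain the maximum in (1) at $\nu^*$. Sum (1) over projects and along the trajectory. The terms in $f_i$ telescope in expectation, and exactly $n-m$ projects draw the subsidy at each step. Hence

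$$R(m)-R_{\rm ind}(m)=\lim_{t\to\infty}\frac1t\sum_{s<t}E\sum_i|D_i(x_i(s),\nu^*)|\,1\{i\text{ errs at }s\}.\tag{14}$$

Cut-off $k^*$ makes no errors, and no error is possible at rank $k^*$. An error at rank $k\ne k^*$ therefore implies that the action is not that of any cut-off within $|k-k^*|-1$ of $k^*$. By Proposition 4 this has probability at most $Ce^{-c(k-k^*)^2/n}$ once $s\ge C\log n$. Each rank belongs to one project only, so (13) and (14) give (5). ∎

## 4. The two-state project

We now drop the label $i$. In the next two propositions indexability is obtained by showing that $D(x,\nu)$ decreases in $\nu$. This is the known argument from positive marginal work (see Niño-Mora (2001)).

**Proposition 5.** *A two-state project whose transition probabilities are all at least $\varepsilon>0$ is dynamically indexable with constants $\lceil1/\varepsilon\rceil$ and $\varepsilon$, whatever its rewards.*

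*Proof.* Let the states be 0 and 1. Let $p_1(x)$ and $p_2(x)$ be the probabilities of moving from $x$ to 1 in the two phases, and put $h=f(1)-f(0)$. Subtracting the two equations (1) expresses $h$ as the fixed point of a contraction of modulus at most $1-2\varepsilon$. So $h$ is unique, and is continuous and piecewise affine in $\nu$. We have

$$D(x,\nu)=g_1(x)-g_2(x)-\nu+(p_1(x)-p_2(x))h.$$

On a piece where the same phase is optimal in both states, $h$ is constant and $D$ has slope $-1$. Where state 1 is active and state 0 passive, $h$ has slope $-1/z$, with $z=1-p_1(1)+p_2(0)$. The slopes of $D(1,\cdot)$ and $D(0,\cdot)$ are then

$$-\frac{1-p_2(1)+p_2(0)}z\qquad\text{and}\qquad-\frac{1-p_1(1)+p_1(0)}z,$$

both negative. The remaining case is symmetric. Each $D(x,\cdot)$ thus decreases through a single zero, and the project is indexable.

Condition (D1) holds because $(1-2\varepsilon)^T\le\frac12$. For (D2), suppose that one state has index in $(a,b]$. If the other has index above $b$, the probabilities on the left and right of (3) are respectively at most $1-\varepsilon$ and equal to 1. If not, they are respectively zero and at least $\varepsilon$. ∎

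So (5) and (6) hold for any $n$ two-state projects, with constants depending only on a lower bound for the transition probabilities. No assumption is needed on the sign of the serial correlation, or on the direction in which activity moves the state.

## 5. Weakly controlled projects and the Ehrenfest project

Two classes with arbitrarily many states also pass the test. Their members may be mixed freely with one another and with those of Section 4.

**Proposition 6.** *Suppose that all transition probabilities are positive, and that any two rows taken from $P_1$ and $P_2$ agree entry by entry to within a factor $B$. If*

$$\kappa=\max_x\|P_1(x,\cdot)-P_2(x,\cdot)\|<B^{-2},$$

*then the project is dynamically indexable, whatever its rewards.*

*Proof.* Let $\mu(y)$ be the least entry in column $y$ of the two matrices. Every row lies between $\mu$ and $B\mu$. So $\mu$ has mass at least $1/B$, and any matrix made from these rows contracts total variation by the factor $1-1/B$. This gives (D1).

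By positivity, (1) has a solution which is unique up to a constant, and continuous and piecewise affine in $\nu$. On each piece the coefficient of $\nu$ in $f$ has oscillation at most $B$. The slope of $D(x,\cdot)$ is therefore at most $-1+\kappa B<0$, and the project is indexable.

Let $F$ be the set of states with index in $(a,b]$. The rules used by $\sigma$ and $\sigma'$ differ only on $F$, whose probability at any positive time lies between $\mu(F)$ and $B\mu(F)$. The distance $\Delta_s$ between the two laws at time $s$ thus satisfies

$$\Delta_{s+1}\le(1-1/B)\Delta_s+\kappa B\mu(F)\qquad(s\ge1).$$

The probability on the right of (3) exceeds that on the left by at least

$$\mu(F)-\Delta_T\ge(1-\kappa B^2)\mu(F)-(1-1/B)^{T-1}.$$

For large $T$ this is positive for every nonempty $F$. ∎

Whittle's Ehrenfest project, in discrete time, has states $0,\dots,K$. When active it earns $\beta x$ and moves to $x-1$ with probability $\mu x$. When passive it earns nothing and moves to $x+1$ with probability $\lambda(K-x)$. Otherwise it stays where it is. We suppose that $\beta,\lambda,\mu>0$ and $(\lambda+\mu)K\le1$.

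**Proposition 7.** *The Ehrenfest project is dynamically indexable.*

*Proof.* For $j=0,\dots,K+1$ consider the rule which is passive exactly when $x<j$. It has one recurrent class, which is aperiodic. Its activity and reward are

$$a_j=\frac{\lambda(K+1-j)}{\lambda(K+1-j)+\mu j},\qquad G_j=\beta ja_j=\frac{\beta\lambda(K+1)\,a_j(1-a_j)}{\mu a_j+\lambda(1-a_j)}.$$

The $a_j$ decrease strictly, and the last expression is strictly concave in $a_j$. So $\nu(x)=(G_x-G_{x+1})/(a_x-a_{x+1})$ increases strictly with $x$.

Put $\gamma=\max_j[G_j+\nu(1-a_j)]$. The maximum is attained at $j^*$ if and only if $\nu(j^*-1)\le\nu\le\nu(j^*)$, undefined bounds being ignored. With $h_j=f(j)-f(j-1)$, neither term on the right of (1) exceeds the left side provided that $\gamma\ge\max(0,\nu)$ and

$$\frac{\beta j-\gamma}{\mu j}\le h_j\le\frac{\gamma-\nu}{\lambda(K+1-j)}\qquad(1\le j\le K).$$

The first requirement follows from the terms $j=0$ and $j=K+1$ in the definition of $\gamma$. The $j$th interval is nonempty because $\gamma\ge G_j+\nu(1-a_j)$, and it is a single point if $j$ is a maximiser. Take the upper end for $j\le j^*$ and the lower end for $j\ge j^*$. Then (1) holds, with the passive phase optimal for $x<j^*$ and the active phase for $x\ge j^*$. If there are two maximisers, both give the same $f$. The project is thus indexable with index $\nu(x)$, and (D1) holds.

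In the stochastic order we have $P_1(x,\cdot)\le P_2(x,\cdot)\le P_1(x+1,\cdot)$. A project whose subsidy stays in $[a,b]$ can therefore be coupled to lie below one which starts from $K$ under the $b$-rule. It can likewise be coupled to lie above one which starts from 0 under the $a$-rule. Up to terms which vanish uniformly as $T\to\infty$, the probability on the left of (3) is then at most the equilibrium activity of the $b$-rule, and that on the right is at least the equilibrium activity of the $a$-rule. The latter is strictly the greater. ∎

## Appendix: Proof of Proposition 3

The project $Y$ will carry a clock. When enough clocks agree, they drive the marginal index through the two sequences on which $X$ violates (3), and the response of $X$ keeps the clocks running. We show that the quiescent regime is then rare by comparing exponential rates of escape, in the manner of Freidlin and Wentzell (1984).

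By positivity, $X$ forgets its initial state geometrically fast, uniformly in the subsidy sequence. Since its margin is negative, there are $a<b$, sequences $\sigma^+,\sigma^-$ in $[a,b]$ of some length $T$, and numbers $u,v\in[0,1]$ with $u+v>1$, such that for all $x$

$$P^{\sigma^+}_x(\text{index}>b)\ge u,\qquad P^{\sigma^-}_x(\text{index}\le a)\ge v.\tag{15}$$

By increasing $a$, $b$ and the terms of both sequences by the same small amount, we may suppose that none of them is an index value of $X$. Put

$$\zeta=\frac{u+v-1}{12},\qquad y_+=\frac{2-u}3+\zeta,\qquad y_-=\frac{2-v}3+\zeta.$$

Then $y_\pm>\frac13$ and $y_++y_-=1-2\zeta$.

*Construction of $Y$.* Choose $a'<a$ and $b'>b$. The *levels* are $a',a,b,b'$ and the terms of $\sigma^\pm$. A *cycle* has $\ell=2T+2$ stages, numbered from 0. Stage $T$ is the *upper test* and stage $\ell-1$ the *lower test*. The $T$ stages preceding these are assigned the successive terms of $\sigma^+$ and $\sigma^-$ respectively.

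Choose laws $\mu_0,\dots,\mu_{\ell-1}$ on the levels, all of full support, as follows.

- At a stage which is not a test, the assigned level has probability at least $0.9$.
- For all $s$, $\mu_s(b')\le y_+$, with equality at the upper test.
- For all $s$, $\mu_s(a')\le y_-$, with equality at the lower test.

Let $\bar\mu$ be the average of these laws, and let $\delta>0$ be the least probability which any of them gives to a level.

The state of $Y$ consists of a mode and a level. The reward is the level if active and 0 if passive. The project is either *asleep*, with a flag which is up or down, or *awake*, with a stage and two counters in $\{0,\dots,M\}$. The integer $M$ will be chosen last. The mode is updated by three rules.

1. A sleeper whose flag is up, and which is active at level $a$, wakes at stage 0 with counters zero. Any other sleeper stays asleep, its flag being up at the next step exactly when it is now passive at level $b$.
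2. At the upper test the first counter increases by one if the project is active at level $b$, and is otherwise reset to zero. At the lower test the second counter increases by one if the project is passive at level $a$, and is otherwise reset to zero.
3. An awake project advances cyclically through the stages. However, if either counter equals $M$ at the end of a cycle, it falls asleep with its flag down.

The new level is then drawn independently, from $\mu_s$ at stage $s$ and from $\bar\mu$ when asleep.

*$Y$ is indexable.* Let $\phi_s$ be the mean of $\max(\text{level},\nu)$ under $\mu_s$, and let $\gamma$ be the average of the $\phi_s$. Put $F=\sum_{r=s+1}^{\ell-1}(\phi_r-\gamma)$ at stage $s$, and $F=0$ when asleep. For $f=\max(\text{level},\nu)+F$ one finds $P_1f=P_2f=\gamma+F$, because entry to stage 0 and entry to a sleeping mode both give $f$ the mean $\gamma$. So (1) holds, with $D=\text{level}-\nu$. The index is the level.

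*$Y$ is dynamically indexable.* An awake project may draw $b$ at each of its next $M$ upper tests. Under any policy, therefore:

(Z) With conditional probability at least $\delta^M$, an awake project will within $(M+1)\ell$ steps either be passive at level $b$ or fall asleep. The same holds with "active at level $a$" in place of "passive at level $b$".

Let the subsidy stay in $[p,q]$. If $q<b$ the project is never passive at level $b$, and if $p\ge a$ it is never active at level $a$. In either case it cannot wake after the first step, and by (Z) the probability that it is awake tends to zero uniformly. The law of its level then tends to $\bar\mu$, which has full support, and (3) follows for a long enough horizon.

Every constant subsidy falls under one of these two cases. Once the project is permanently asleep, one further step gives its flag and level a law independent of the initial state. So (D1) holds.

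In the remaining case $p<a$ and $q\ge b$. The probability on the left of (3) is then at most $y_+$, and that on the right is at least $1-y_-=y_++2\zeta$. This completes the verification.

*Waking the population.* Take $m=n/2$ and run the index policy from any of its stationary laws. This suffices, since the Cesàro limit from any initial state is such a law. Let $\mathcal Q$ be the event that a fraction at least $1-\zeta/2$ of the $Y$-projects are asleep.

Suppose that $\mathcal Q$ holds at time 0, and let $S$ be the set of sleepers, so that $|S|\ge5n/8$. The event and the set depend only on the modes, so we may regard the levels at time 0 as not yet drawn. Divide $S$ into six batches, numbered $r=0,\dots,5$, of at most $n/8$ projects each. Consider the following draws.

- At time $r\ell$, batch $r$ draws $b$ and the rest of $S$ draws $b'$.
- At time $r\ell+1$, batch $r$ draws $a$ and the rest of $S$ draws $a'$.
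- At all other times before $t_0=5\ell+2$, all of $S$ draws $b'$.

The rest of $S$ always has at least $n/2$ members. So batch $r$ is passive at time $r\ell$ and active at time $r\ell+1$, and it wakes. At time $t_0$ all of $S$ is at stage 0 with counters zero. These draws have probability at least $\delta^{t_0n}=e^{-C_0n}$, where $C_0$ does not depend on $M$.

*Keeping it awake.* Suppose that all of $S$ begins a cycle together. Call the cycle *successful* if more than $n/2$ projects have index above $b$ at the upper test, and more than $n/2$ have index below $a$ at the lower test. Success resets both counters of every member of $S$.

At a stage which is not a test, the expected number of members of $S$ at the assigned level is at least $9n/16$. If the actual number exceeds $n/2$, then all projects of higher index are active and all of lower index are passive. Except with exponentially small probability, therefore, the $X$-projects coincide during the first $T$ stages with independent copies obeying $\sigma^+$.

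Counting these copies and the members of $S$, the expected number of indices above $b$ at the upper test is, by (15), at least

$$\frac n4u+\frac{3n}4\Big(1-\frac\zeta2\Big)y_+\ \ge\ \frac n2+\frac{3\zeta n}8.$$

The second half of the cycle is treated in the same way, conditionally on the state at its start. By Hoeffding's inequality, for large $n$ the cycle fails with conditional probability at most $e^{-c_0n}$, whatever the past. Here $c_0>0$ does not depend on $M$.

A member of $S$ can fall asleep only after $M$ consecutive failures. With probability at least $\frac12$, then, all of $S$ stays awake for $H=\lfloor\frac12e^{c_0Mn}\rfloor$ cycles, and during this time $\mathcal Q$ is false.

Call a time $t$ *special* if $\mathcal Q$ holds at $t$ and fails throughout $[t+t_0,\,t+t_0+H)$. We have shown that a given time is special with probability at least $\frac12P(\mathcal Q)e^{-C_0n}$. But any $H$ consecutive times include at most $t_0$ special ones. By stationarity,

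$$P(\mathcal Q)\le2t_0e^{C_0n}/H.$$

Fix $M>C_0/c_0$. Then $P(\mathcal Q)\le\frac12$ for large $n$, so the expected number of awake projects is at least $3\zeta n/16$.

*The loss.* The infimum in (2) is attained at some $\nu^*$, which may be taken independent of $n$, and identity (14) holds with this value. Either $\nu^*<b$ or $\nu^*>a$. In the first case a $Y$-project which is passive at level $b$ makes an error costing $b-\nu^*$. In the second, one which is active at level $a$ makes an error costing $\nu^*-a$.

Fix a case which applies. Let $e_i$ be the stationary rate of such errors by project $i$, and let $z_i$ be the probability that it is awake. Each waking requires an error of this kind, so the project wakes, and hence falls asleep, at rate at most $e_i$. By (Z),

$$\delta^Mz_i\le2(M+1)\ell\,e_i.$$

Since $\sum_iz_i\ge3\zeta n/16$, the total error rate is at least a positive multiple of $n$. The proposition now follows from (14). ∎
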